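# On the smoothness needed for partial calmness in the KKT reformulations of the bilevel optimization problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel optimization problem; KKT reformulation; Partial calmness; Exact penalization; Guignard CQ

**Abstract.** Partial calmness allows the degenerate constraint in a one level reformulation of a bilevel program to be moved into the objective. We show that its validity can depend on the smoothness of the upper level objective at every order. For each real $s\ge2$ we construct a constraint system, polynomial if $s$ is rational, whose classical KKT and optimal value reformulations are partially calm at all local solutions for every objective of Hölder class $s$. For one objective lying in all lower Hölder classes, partial calmness fails at the unique global solution. The lower level problem is a linear program over an interval, and the MPEC-MFCQ and the Guignard CQ hold at all feasible points. Under the MPEC-MFCQ and the lower level LICQ, the possible smoothness thresholds of the classical KKT reformulation are exactly $1$ and the elements of $[2,\infty]$. Every real threshold $s\ge2$ also occurs for the primal KKT reformulation.

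## 1. Introduction

Our subject is the optimistic bilevel program

$$\text{minimize } F(x,y)\ \text{ subject to } x\in X,\ y\in S(x), \tag{1.1}$$

where $X:=\{x\in\mathbb R^n\mid G(x)\le0\}$ and $S(x):=\arg\min_{y\in\mathbb R^m}\{f(x,y)\mid g(x,y)\le0\}$. We keep the standing assumptions of Dempe and Zemkoho [1]: $F$ and $G$ are $C^1$, while $f$ and $g$ are $C^2$ and convex in $y$ for $x\in X$.

Put $\mathcal L(x,y,u):=\nabla_yf(x,y)+\nabla_yg(x,y)^\top u$ and

$$\mathcal A:=\{(x,y,u)\mid G(x)\le0,\ \mathcal L(x,y,u)=0,\ g(x,y)\le0,\ u\ge0\}.$$

The *classical KKT reformulation* of (1.1) is to

$$\text{minimize } F(x,y)\ \text{ subject to } (x,y,u)\in\mathcal A,\quad \sigma(x,y,u):=-u^\top g(x,y)=0. \tag{1.2}$$

Let $Q(x,y)$ be the normal cone to the lower level feasible set at $y$. The *primal KKT reformulation* is to

$$\text{minimize } F(x,y)\ \text{ subject to } x\in X,\quad \rho(x,y):=\operatorname{dist}\big((x,y,-\nabla_yf(x,y)),\operatorname{gph}Q\big)=0. \tag{1.3}$$

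Finally, if $\varphi$ is the lower level value function, the *optimal value reformulation* is to

$$\text{minimize } F(x,y)\ \text{ subject to } x\in X,\ g(x,y)\le0,\quad \Delta(x,y):=f(x,y)-\varphi(x)=0. \tag{1.4}$$

All three are instances of the problem with operator constraint

$$\text{minimize } F(z)\ \text{ subject to } z\in\Omega,\quad \psi(z)\le0, \tag{1.5}$$

with $\psi\ge0$ on $\Omega$. We call (1.5) *$\psi$-partially calm* at a local solution $\bar z$ if $\bar z$ locally minimizes $F+\lambda\psi$ on $\Omega$ for some $\lambda>0$. This is the penalty form of the original definition; see [2,3] and [1, Theorem 3.7].

Ye and Zhu [2] introduced the concept for $\Delta$. In [1], $\sigma$-partial calmness is used to obtain S-stationarity (Theorems 4.7 and 4.8), and $\rho$-partial calmness is introduced to obtain M-stationarity (Theorem 5.4). The Newton methods of [4] also rest on partial calmness.

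The sufficient conditions for partial calmness given in [1] are of error bound type. They concern the constraints only and make no use of the smoothness of $F$. It is natural to ask how far they can be weakened for smoother objectives, and whether there is a weakest condition, comparable to the Guignard CQ for multiplier rules [5].

For multiplier rules, smoothness beyond $C^{1,1}$ is irrelevant. Indeed, if a $C^{1,1}$ objective has a local minimum at $\bar z$, then so does a quadratic majorant with the same value and gradient at $\bar z$. We shall see that partial calmness behaves differently.

For $r>0$, let $\mathcal H^r$ be the class of functions whose derivatives of order $\lceil r\rceil-1$ exist and are locally Hölder continuous with exponent $r-\lceil r\rceil+1$. Thus $\mathcal H^2=C^{1,1}$, and $C^{k+1}\subset\mathcal H^{k+1}\subset\mathcal H^r\subset C^k$ for $k<r<k+1$.

**Definition 1.1.** Fix the constraints of one of (1.2)–(1.4) and a feasible point $\bar z$. The *threshold* at $\bar z$ is the infimum of all $r>1$ such that partial calmness holds at $\bar z$ for every objective $F(x,y)$ in $\mathcal H^r$ that has $\bar z$ as a local solution. If there is no such $r$, the threshold is $\infty$.

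**Theorem 1.2.** *Let $s\ge2$ be a real number. There is a $C^2$ mapping $G:\mathbb R^4\to\mathbb R^2$, polynomial if $s$ is rational, such that problem (1.1) with*

$$S(x):=\arg\min\{x_1y\mid 0\le y\le1\} \tag{1.6}$$

*has the following properties.*

1. *The lower level LICQ, the MPEC-MFCQ and the Guignard CQ hold at every feasible point of (1.2).*
2. *For every $F\in\mathcal H^s$, problem (1.2) is $\sigma$-partially calm and problem (1.4) is $\Delta$-partially calm at every local solution.*
3. *There is an $F\in\bigcap_{r<s}\mathcal H^r$ for which the origin is the unique global solution and both forms of partial calmness fail there.*

Take $s=k+1$ for an integer $k\ge1$. Then any condition on the constraints that guarantees partial calmness for all $C^k$ objectives must exclude a polynomial instance in which all $C^{k+1}$ objectives are partially calm. Hence no single condition characterizes partial calmness for two different finite orders of differentiability. In these instances, local solutions are S-stationary for every $C^1$ objective, by assertion 1 and [1, Theorem 4.6].

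The restriction $s\ge2$ cannot be removed.

**Theorem 1.3.** *Let the lower level LICQ and the MPEC-MFCQ hold at a feasible point of (1.2). The threshold for $\sigma$-partial calmness is $1$ if strict complementarity holds at this point, and at least $2$ otherwise. Every value in $\{1\}\cup[2,\infty]$ occurs.*

We also show that finite thresholds can be exponential in the number of variables for quadratic constraints (Corollary 4.2), and that every real threshold $s\ge2$ occurs for $\rho$-partial calmness (Theorem 5.1).

Let us relate these results to earlier work. The restrictiveness of $\Delta$-partial calmness was pointed out by Henrion and Surowiec [6]. The closest counterexample we know is [7, Example 4.9], which combines a lower level like (1.6) with a parabolic upper level set. Its objective is a polynomial, so it shows no dependence on smoothness. Genericity of partial calmness for a combined reformulation with one upper level variable is proved in [8].

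For complementarity constraints, exact penalties have been derived from error bounds [9] and from second order sufficient conditions on an individual objective [10,11]. The recent paper [12] determines penalty parameters for which gap penalties preserve local minimizers. Requiring exactness for all $C^1$ objectives at once is the viewpoint of [13]. We are not aware of an earlier result in which exactness for a class of objectives depends on derivatives of order higher than two.

Our proofs borrow three ideas. The concavity of a product penalty along a segment joining two feasible points is familiar from zero-one programming [14], and the corresponding negative curvature is used for complementarity constraints in [15]. Bounding the derivatives of a nonnegative function by its square root goes back to Glaeser [16]. The constraints that a singular curve imposes on the Taylor expansion of a function vanishing on it are a classical theme in the theory of ideals of differentiable functions [17].

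Section 2 collects the tools. Section 3 contains the main construction, stated for problem (1.5). Sections 4 and 5 apply it to the classical and the primal KKT reformulation.

Throughout, $|\cdot|$ is the Euclidean norm, and $C$ denotes a positive constant that may change from line to line. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$. For a real number $\xi$, we put $\xi^\pm:=\max\{\pm\xi,0\}$.

## 2. Basic definitions and preliminary facts

At a feasible point $(\bar x,\bar y,\bar u)$ of (1.2), consider the index sets

$$\eta:=\{i\mid g_i(\bar x,\bar y)<0\},\qquad \mu:=\{i\mid \bar u_i=g_i(\bar x,\bar y)=0\},\qquad \nu:=\{i\mid \bar u_i>0\}.$$

*Strict complementarity* means $\mu=\emptyset$. The *lower level LICQ* means that the gradients $\nabla_yg_i(\bar x,\bar y)$, $i\in\mu\cup\nu$, are linearly independent. The *MPEC-MFCQ* [18] is the Mangasarian–Fromovitz CQ for the system

$$G\le0,\qquad \mathcal L=0,\qquad g_{\mu\cup\nu}=0,\qquad u_{\mu\cup\eta}=0. \tag{2.1}$$

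In dual form, it says that the following conditions at $(\bar x,\bar y,\bar u)$ force $(\alpha,\beta,\gamma)=0$:

$$\begin{gathered}\nabla G^\top\alpha+\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma=0,\qquad \nabla_yg^\top\beta+\nabla_y\mathcal L^\top\gamma=0,\\ \alpha\ge0,\qquad \alpha^\top G=0,\qquad \beta_\eta=0,\qquad \nabla_yg_\nu\,\gamma=0.\end{gathered} \tag{2.2}$$

It therefore implies CQ (4.24) of [1]. It also implies CQ (4.3) of [1], with the index sets there read as in [1, (1.11)].

The *Guignard CQ* requires the linearized cone of (1.2), viewed as an ordinary nonlinear program, to equal the closed convex hull of the Bouligand tangent cone to the feasible set.

**Theorem 2.1** ([19]). *Let the $C^1$ system $c(v)\le0$, $c'(v)=p$ satisfy the MFCQ at a solution $\bar v$ for $p=0$. Then, for $v$ near $\bar v$ and $p$ near $0$, the solution set is nonempty and its distance from $v$ is at most $C(|c(v)^+|+|c'(v)-p|)$.*

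Let $\mathcal C$ be the feasible set of (1.5). The local error bound $\operatorname{dist}(z,\mathcal C)\le C\psi(z)$, $z\in\Omega$, yields partial calmness for every locally Lipschitz objective. This is the content of [1, Proposition 3.2]. The next elementary lemma, with $r=1$ and $D=\mathcal C$, shows that the error bound is also necessary if all $C^1$ objectives $F(z)$ are to be covered.

**Lemma 2.2.** *Let $D$ be closed, $z^k\to\bar z\in D$ and $\delta_k:=\operatorname{dist}(z^k,D)>0$. Let $1\le r\le2$, and let $\psi_k>0$ satisfy $\psi_k/\delta_k^r\to0$. Then there is a $C^1$ function $F$ vanishing on $D$, with $F\in\mathcal H^r$, such that $F(z^k)/\psi_k\to-\infty$ along a subsequence.*

**Proof.** Pass to a subsequence with $|z^{k+1}-\bar z|\le\delta_k/4$. The closed balls with centers $z^k$ and radii $\delta_k/2$ are then disjoint and do not meet $D$. Let $\chi$ be a smooth function supported in the ball of radius $1/2$, with $\chi(0)=1$. Put $\varepsilon_k:=(\psi_k/\delta_k^r)^{1/2}$ and

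$$F(z):=-\sum_k\varepsilon_k\delta_k^r\,\chi\big((z-z^k)/\delta_k\big).$$

The supports are disjoint and the terms tend to zero in the $C^1$ norm, so $F$ is $C^1$. For $r>1$, the gradients of the terms have uniformly bounded $(r-1)$-Hölder seminorms, so $F\in\mathcal H^r$. Finally, $F(z^k)/\psi_k=-1/\varepsilon_k$. □

**Lemma 2.3.** *Let $\xi,y>0$, and let $p:[-\xi,y]\to\mathbb R$ have an $L$-Lipschitz derivative. Then*

$$p(0)\ge\frac{y\,p(-\xi)+\xi\,p(y)}{\xi+y}-\frac L2\,\xi y.$$

**Proof.** Average the inequality $p(\theta)\le p(0)+p'(0)\theta+L\theta^2/2$ over $\theta=-\xi$ and $\theta=y$, with weights $y/(\xi+y)$ and $\xi/(\xi+y)$. □

We also need two standard facts on Hölder classes.

* **(H1)** If $\Phi\in\mathcal H^r$, then $\Phi(w)=T(w)+O(|w|^r)$, where $T$ is the Taylor polynomial of degree $\lceil r\rceil-1$ at the origin.
* **(H2)** If $\Phi$ is continuous, is $C^\infty$ off the origin, and satisfies $|D^j\Phi(w)|=O(|w|^{r-j})$ for $0\le j\le\lceil r\rceil$, then $\Phi\in\mathcal H^r$.

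To check (H2), compare the derivatives of order $\lceil r\rceil-1$ at two points with $|w'|\le|w|$. Use the bound for $j=\lceil r\rceil$ if $|w-w'|\le|w|/2$, and the bound for $j=\lceil r\rceil-1$ otherwise.

## 3. A model problem with operator constraint

Write $x=(\xi,w,t)\in\mathbb R\times\mathbb R^2\times\mathbb R$ and $z=(x,y)\in\mathbb R^5$. Given a function $h(\xi,w)$, let

$$G(x):=\big(h(\xi,w)-t,\ -h(\xi,w)-t\big),\quad\text{so that}\quad X=\{x\mid t\ge|h(\xi,w)|\}. \tag{3.1}$$

The model problem is to

$$\text{minimize } F(z)\ \text{ subject to } z\in\Omega:=\{z\mid x\in X,\ \xi\ge0,\ y\ge0\},\quad \xi y\le0. \tag{3.2}$$

Its feasible set is again denoted by $\mathcal C$. The following example, in the spirit of [7, Example 4.9], shows how partial calmness can fail.

**Example 3.1.** Let $h:=\xi-w_1^2$ and $F:=t+y^2-2w_1y$. If $y=0$, then $F=t\ge0$ on $X$. If $\xi=0$, then $t\ge w_1^2$, so $F\ge(y-w_1)^2$. Hence the origin solves (3.2). At the points of $\Omega$ with $\xi=\tau^2$, $w=(\tau,0)$, $t=0$ and $y=\tau>0$, we have $F=-\tau^2$ and $\xi y=\tau^3$. So partial calmness fails.

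The failure takes place where the edge $\{t=h=0\}$ of $X$ comes close to the hyperplane $\{\xi=0\}$. We now let these two sets meet along a singular curve. An objective that violates partial calmness must then nearly vanish on this curve while bending across it, and only a sufficiently rough function can do both.

Fix $s\ge2$, and put $b:=(s-2)/2$ and $N:=\lceil s\rceil-1$. Choose an even integer $q>s$ such that

$$a:=1+1/q\quad\text{satisfies}\quad aN<s.$$

If $s$ is rational, require in addition that $qb$ be an integer. Put $E:=3q-1/q-b$, and define a number $d$ and a function $e$ as follows.

* If $s$ is rational, write $E=d+j/q$ with integers $d$ and $0\le j<q$, and let $e(w):=w_1^{d-j}w_2^j$.
* If $s$ is irrational, let $d:=E$ and $e(w):=|w|^E$.

In both cases $d\ge3q-s/2$, so that

$$\tfrac52q<d<3q,\qquad |e(w)|\le|w|^d,\qquad |D^ie(w)|=O(|w|^{d-i})\quad(i=1,2). \tag{3.3}$$

Moreover, $|e(w)|\asymp|w|^E$ as $w\to0$ with $w_1>0$ and $|w_2|\asymp w_1^a$. Finally, let

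$$P(w):=w_2^q-w_1^{q+1},\qquad \zeta(w):=|w|^{2q}P(w),\qquad h(\xi,w):=e(w)\,\xi-\zeta(w). \tag{3.4}$$

The function $h$ is $C^2$, and it is a polynomial if $s$ is rational.

**Theorem 3.2.** *Let $h$ be given by (3.4).*

1. *For every $F\in\mathcal H^s$, problem (3.2) is partially calm at each of its local solutions. This remains true if $e$ is replaced by $-e$.*
2. *There is a function $F_s\in\bigcap_{r<s}\mathcal H^r$ with the following properties. We have $F_s(0)=0$, and $F_s(z)>0$ for all $z\ne0$ such that $x\in X$ and either $\xi y=0$ or $y=1$. Moreover, $F_s(z^k)/(\xi_ky_k)\to-\infty$ for a sequence $z^k\to0$ in $\Omega$ with $\xi_ky_k>0$.*

The singularity of the curve $P=0$ enters through the next lemma.

**Lemma 3.3.** *Let $r\in\{s,s-1\}$ and $\Phi\in\mathcal H^r(\mathbb R^2)$. Suppose that, along a sequence $w\to0$ with $w_1>0$,*

$$|w_2|=w_1^a+O(w_1^{2q})\quad\text{and}\quad \Phi(w)=O(w_1^r).$$

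*Then all derivatives of $\Phi$ of order less than $r$ vanish at the origin.*

**Proof.** We may assume that $w_2$ has constant sign. Let $T$ be the Taylor polynomial in (H1). Since $2q>r$, we have $T(w_1,\pm w_1^a)=O(w_1^r)$ along the sequence.

A monomial $w_1^iw_2^j$ of $T$ contributes the power $w_1^{i+j+j/q}$. These exponents are pairwise distinct, because $j\le N<q$. They are also less than $r$: they are at most $aN<s$ if $r=s$, and at most $a(N-1)<s-1$ if $r=s-1$. If $T\ne0$, the term with the smallest exponent would dominate all others and would not be $O(w_1^r)$. Hence $T=0$. □

**Proof of Theorem 3.2, assertion 1.** The sign of $e$ plays no role below. Let $\bar z$ be a local solution, normalized by $F(\bar z)=0$, and suppose that partial calmness fails. Then there are points $z^k\to\bar z$ in $\Omega$ with

$$F(z^k)<-k\,\xi_ky_k. \tag{3.5}$$

We drop the index $k$. All statements refer to large $k$, and all constants are independent of $k$. Since $F\ge0$ on $\mathcal C$ near $\bar z$, we have $\xi y>0$. We abbreviate $e:=e(w)$, $\zeta:=\zeta(w)$ and $\ell:=\xi+y$, and we write $\partial_2$ for $\partial/\partial w_2$.

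*Step 1. We have $\bar\xi=\bar y=0$.* The points

$$z':=(\xi,w,t,0),\qquad z'':=(0,w,t+|e|\xi,y) \tag{3.6}$$

belong to $\mathcal C$. If $\bar\xi>0$, then $|z-z'|=O(\xi y)$. If $\bar y>0$, then $|z-z''|=O(\xi y)$. In either case, the Lipschitz continuity of $F$ gives $F(z)\ge-C\xi y$, contrary to (3.5). Thus $\ell\to0$.

*Step 2. Segments through $z$.* For numbers $\kappa$ and $\omega$, consider

$$z(\theta):=(\xi+\theta,\ w_1,\ w_2+\kappa\theta,\ t+\omega\theta,\ y-\theta),\qquad -\xi\le\theta\le y.$$

Let $V(\theta)$ be the positive part of $|h|-t$ at $z(\theta)$. At either end of the segment, raising the $t$-coordinate by $V(\theta)$ produces a point of $\mathcal C$.

Suppose that the segments shrink to $\bar z$. Then $F(z(\theta))\ge-CV(\theta)$ at both ends. If the derivative of $\theta\mapsto F(z(\theta))$ is $L$-Lipschitz, Lemma 2.3 yields

$$F(z)\ge-\frac L2\,\xi y-\frac C\ell\big(y\,V(-\xi)+\xi\,V(y)\big). \tag{3.7}$$

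We first use this with $\kappa=0$ and $|\omega|\le|e|$, in which case $L=O(1)$.

* For $\omega=0$ we have $V(\theta)\le|e||\theta|$. Hence $F(z)\ge-C\xi y(1+|e|/\ell)$, and (3.5) gives $|e|/\ell\to\infty$.
* If $|\zeta|\ge|e|\ell$, then $|h(\cdot,w)|$ is affine on $[0,\ell]$. Taking its slope as $\omega$ gives $V\equiv0$, which contradicts (3.5).
* If $t\ge|\zeta|+|e|\ell$, then $\omega=0$ gives $V\equiv0$, which again contradicts (3.5).

Consequently,

$$\ell\le|e|,\qquad |\zeta|<|e|\ell,\qquad 0\le t<2|e|\ell. \tag{3.8}$$

In particular, $\zeta(\bar w)=0$.

*Step 3. A segment tangent to a level set of $h$.* From now on, take

$$\omega:=0,\qquad \kappa:=-e/\partial_2h(\xi,w).$$

The derivative of $\theta\mapsto h(z(\theta))$ then vanishes at $\theta=0$. It suffices to verify the following statement.

> $(*)$ The number $\kappa$ is well defined, $\kappa\ell\to0$, and the derivatives of $\theta\mapsto h(z(\theta))$ and $\theta\mapsto F(z(\theta))$ have Lipschitz constants $O(1)$ on $[-\xi,y]$.

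Indeed, $(*)$ gives $V(\theta)\le C\theta^2$. Since $y\xi^2+\xi y^2=\ell\,\xi y$, inequality (3.7) becomes $F(z)\ge-C\xi y$, contrary to (3.5).

If $\bar w\ne0$, then $P(\bar w)=0$ implies $\bar w_2\neq0$. Hence $\partial_2h(\xi,w)\to-q|\bar w|^{2q}\bar w_2^{q-1}\ne0$. So $\kappa$ is bounded and $(*)$ holds. It remains to treat $\bar w=0$.

*Step 4. The case $\bar w=0$: the size of $\kappa$.* Put $\tau:=|w|$, which is positive by (3.8). From (3.3) and (3.8) we obtain

$$\xi,\ y,\ t,\ \zeta=O(\tau^d),\qquad |P(w)|\le\tau^{2d-2q}\le\tau^{3q}. \tag{3.9}$$

The last inequality gives $w_2^q\le2\tau^{q+1}$, so $|w_1|/\tau\to1$. As $q$ is even, it also gives $w_1^{q+1}\ge-\tau^{3q}$, so $w_1>0$. Therefore

$$|w_2|=w_1^a+O(\tau^{2q}). \tag{3.10}$$

It follows that $|e|\asymp\tau^E$. Moreover,

$$\partial_2h=\xi\,\partial_2e-2q\tau^{2q-2}w_2P-q\tau^{2q}w_2^{q-1}.$$

The first two terms are $O(\tau^{5q-1})$, while the last has exact order $\tau^{3q-1/q}=\tau^{E+b}$. Hence

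$$|\kappa|\asymp\tau^{-b},\qquad \kappa\ell=O(\tau^{d-b})=o(\tau). \tag{3.11}$$

Along the whole segment, the $w$-component is thus $O(\tau)$ and the other coordinates are $O(\tau^d)$. There the second derivatives of $h$ are $O(\tau^{d-2})$. The second derivative of $\theta\mapsto h(z(\theta))$ is therefore $O(\tau^{d-2-2b})=O(\tau^{d-s})=O(1)$.

If $s=2$, then $b=0$, so $\kappa$ is bounded and $(*)$ holds. Assume from now on that $s>2$, so that $F\in C^2$.

*Step 5. The objective is flat.* Let $z_0:=(0,w,0,0)$. The points $z$, $z'$, $z''$ lie within $O(\tau^d)$ of $z_0$, and $F(z)<0\le\min\{F(z'),F(z'')\}$. This gives $F(z_0)=O(\tau^d)$.

By the mean value theorem, $\partial_yF<0$ somewhere on $[z',z]$, and $\partial_\xi F-|e|\,\partial_tF<0$ somewhere on $[z'',z]$. Hence

$$\partial_\xi F(z_0)\le C\tau^d,\qquad \partial_yF(z_0)\le C\tau^d.$$

For lower bounds, put $\varepsilon:=\tau^{d/2}$. The points $(\varepsilon,w,|e\varepsilon-\zeta|,0)$ and $(0,w,|\zeta|,\varepsilon)$ lie in $\mathcal C$, and their $t$-coordinates are $O(\tau^d)$. Expanding $F$ at $z_0$ gives

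$$0\le\varepsilon\,\partial_\xi F(z_0)+C\tau^d,\qquad 0\le\varepsilon\,\partial_yF(z_0)+C\tau^d.$$

Altogether, $\partial_\xi F(z_0)$ and $\partial_yF(z_0)$ are $O(\tau^{d/2})$.

Now restrict $F$, $\partial_\xi F$ and $\partial_yF$ to the plane $\{\xi=t=y=0\}$. Since $d/2>s$, Lemma 3.3 applies by (3.10), with $r=s$ for the first restriction and $r=s-1$ for the other two. Consequently, the restrictions of

$$\partial_2^2F,\qquad \partial_2\partial_\xi F,\qquad \partial_2\partial_yF \tag{3.12}$$

belong to $\mathcal H^{s-2}$ and have vanishing Taylor polynomials. By (H1), they are $O(|w|^{s-2})$.

The segment lies within $O(\tau^d)$ of the plane, and the functions (3.12) are Hölder continuous with exponent $\min\{1,s-2\}$. Since $d\min\{1,s-2\}\ge s-2$, they are $O(\tau^{s-2})=O(\tau^{2b})$ on the segment. With (3.11), we obtain

$$\frac{\mathrm d^2}{\mathrm d\theta^2}F(z(\theta))=(\partial_\xi-\partial_y)^2F+2\kappa\,\partial_2(\partial_\xi-\partial_y)F+\kappa^2\partial_2^2F=O(1).$$

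Thus $(*)$ holds, and the proof is complete. □

**Proof of Theorem 3.2, assertion 2.** For $k\ge1$, let $\tau_k:=4^{-k}$ and $c^k:=(\tau_k,\tau_k^a)$. Then

$$\zeta(c^k)=0,\qquad 0<|\nabla\zeta(c^k)|\le C\tau_k^{E+b},\qquad e(c^k)\ge\tau_k^E.$$

Let $\chi:\mathbb R^2\to[0,1]$ be smooth, supported in the ball of radius $1/2$, and equal to $1$ on the ball of radius $1/4$. The functions $\chi_k(w):=\chi((w-c^k)/\tau_k)$ have disjoint supports. For $\varepsilon_k>0$, put

$$w^k:=c^k+2\varepsilon_k\frac{\nabla\zeta(c^k)}{|\nabla\zeta(c^k)|},\qquad y_k:=k\tau_k^b\varepsilon_k,\qquad \xi_k:=\frac{\zeta(w^k)}{e(w^k)}.$$

For each fixed $k$, we can take $\varepsilon_k$ so small that:

* (i) $\chi_k(w^k)=1$ and $y_k\le\tau_k^k$;
* (ii) $\zeta(w)\ge y_k^2$ whenever $|w-w^k|\le\varepsilon_k$;
* (iii) $0<\xi_k\le C\tau_k^b\varepsilon_k=Cy_k/k$, with $C$ independent of $k$.

For (ii), note that $\zeta(w)\ge|\nabla\zeta(c^k)|\varepsilon_k-O(\varepsilon_k^2)$ on that ball, whereas $y_k^2=O(\varepsilon_k^2)$. For (iii), note that $\xi_k/\varepsilon_k\to2|\nabla\zeta(c^k)|/e(c^k)$ as $\varepsilon_k\downarrow0$.

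The points $z^k:=(\xi_k,w^k,0,y_k)$ tend to $0$, and they lie in $\Omega$ because $h(\xi_k,w^k)=0$.

Next choose a $C^\infty$ function $\Theta$ with $\Theta(0)=0$, $\Theta>0$ elsewhere, and $\Theta(z^k)\le y_k^2/2$. To construct it, take a locally finite smooth partition of unity $\{\vartheta_j\}$ on $\mathbb R^5\setminus\{0\}$ with compact supports. Each support contains finitely many $z^k$, so $\Theta=\sum_jc_j\vartheta_j$ works for sufficiently small $c_j>0$. Define

$$F_s(z):=t+y^2+\Theta(z)+\sum_k\chi_k(w)\Big(k^2\tau_k^{2b}\,|w-w^k|^2-2y_ky\Big). \tag{3.13}$$

*Smoothness.* By (i), the function $\sum_ky_k\chi_k$ is $C^\infty$. The derivatives of order $j$ of $k^2\tau_k^{2b}\chi_k(w)|w-w^k|^2$ are $O(k^2\tau_k^{s-j})$, and $|w|\asymp\tau_k$ on the support. For every $r<s$, the sequence $k^2\tau_k^{s-r}$ is bounded. So (H2) gives $F_s\in\mathcal H^r$.

*Positivity.* Let $x\in X$. We show that $F_s\ge\Theta$ in the three cases required. This is clear if $y=0$. It is also clear if $y=1$, because $y_k\le1/4$.

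Let $\xi=0$, so that $t\ge|\zeta(w)|$. We may assume that $\chi_k(w)>0$ for some $k$. For every real $y$,

$$y^2-2\chi_k(w)y_ky\ge-\chi_k(w)y_k^2.$$

If $|w-w^k|\le\varepsilon_k$, then $t\ge y_k^2$ by (ii). Otherwise $k^2\tau_k^{2b}|w-w^k|^2\ge y_k^2$. In both cases $F_s\ge\Theta$.

*Failure of partial calmness.* We have $F_s(z^k)=\Theta(z^k)-y_k^2\le-y_k^2/2$, while $\xi_ky_k\le Cy_k^2/k$ by (iii). □

## 4. The classical KKT reformulation

### 4.1. Constraint qualifications

Let $G$ be given by (3.1). We describe the lower level problem (1.6) by $f:=\xi y$ and $g:=(-y,\ y-1)$. Then

$$\mathcal L=\xi-u_1+u_2,\qquad \sigma=u_1y+u_2(1-y),\qquad \Delta=\xi^+y+\xi^-(1-y).$$

**Proposition 4.1.** *For every $C^1$ function $h$, the following hold.*

1. *The lower level LICQ, the MPEC-MFCQ and the Guignard CQ hold at all feasible points of (1.2).*
2. *The local solutions of (1.1) and (1.2) correspond through $u=(\xi^+,\xi^-)$. At corresponding local solutions, $\sigma$-partial calmness and $\Delta$-partial calmness are equivalent.*

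**Proof.** At most one lower level constraint is active, which gives the LICQ.

In (2.2), the $t$-component of the first equation reads $\alpha_1+\alpha_2=0$, so $\alpha=0$. The $\xi$-component then gives $\gamma=0$. The second equation gives $\beta_1=\beta_2$, and since $\eta\ne\emptyset$, we obtain $\beta=0$. This is the MPEC-MFCQ.

Let $(v_x,v_y,v_u)$ lie in the linearized cone at a feasible point $(x,y,u)$. The linearization of $\sigma=0$ forces $(v_u)_\eta=0$ and $\nabla_yg_\nu\,v_y=0$. Since $\mathcal L$ and $G$ do not depend on $y$, the point $(x,y+\theta v_y,u)$ is feasible for small $\theta>0$. The point $(x+\theta v_x,y,u+\theta v_u)$ becomes feasible once its $t$-coordinate is raised by $o(\theta)$. Hence $(v_x,v_y,v_u)$ is the sum of two tangent vectors, and the Guignard CQ holds.

Finally, the points of $\mathcal A$ are those with $x\in X$, $0\le y\le1$ and $u=(\xi^++c,\ \xi^-+c)$ for some $c\ge0$. At such a point, $\sigma=\Delta+c$. Since $(\xi^+,\xi^-)$ depends continuously on $x$, assertion 2 follows. □

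### 4.2. Smoothness thresholds

**Proof of Theorem 1.2.** Take $h$ from (3.4). Assertion 1 is contained in Proposition 4.1. By the same proposition, it suffices to consider $\Delta$.

Let $F\in\mathcal H^s$, and let $\bar z=(\bar x,\bar y)$ be a local solution with $\bar y<1$. Near $\bar z$, the feasible set of (1.1) coincides with $\mathcal C$. The nearby points of $X\times[0,1]$ with $\xi\ge0$ lie in $\Omega$ and satisfy $\Delta=\xi y$, so they are covered by Theorem 3.2.

A nearby point with $\xi<0$ satisfies $|\xi|\le C\Delta$. It lies within $C|\xi|$ of the feasible point $(0,w,t+|e(w)\xi|,y)$, so $F(z)\ge F(\bar z)-C\Delta(z)$ there as well.

If $\bar y=1$, the substitution $(\xi,y)\mapsto(-\xi,1-y)$ leads back to the previous case, with $e$ replaced by $-e$. This proves assertion 2.

For assertion 3, take $F=F_s$. Every feasible point of (1.1) satisfies $\xi y=0$ or $y=1$, so the origin is the unique global solution. The sequence $z^k$ of Theorem 3.2 lies in $X\times[0,1]$ and satisfies $\Delta(z^k)=\xi_ky_k$. Hence partial calmness fails. □

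**Proof of Theorem 1.3.** Let $(\bar x,\bar y,\bar u)$ be the point in question.

Suppose that $\mu=\emptyset$. Near this point, the feasible set of (1.2) is then the solution set of (2.1), and $|g_\nu|+|u_\eta|\le C\sigma$ on $\mathcal A$. Theorem 2.1 gives the error bound. So partial calmness holds for all locally Lipschitz objectives, and the threshold is $1$.

Suppose now that $\mu\ne\emptyset$. By Theorem 2.1, for small $\varepsilon>0$ there are points $(x_\varepsilon,y_\varepsilon,u_\varepsilon)\to(\bar x,\bar y,\bar u)$ satisfying

$$G\le0,\quad \mathcal L=0,\quad g_\nu=0,\quad u_\eta=0,\quad u_i=-g_i=\varepsilon\ \ (i\in\mu).$$

They lie in $\mathcal A$, and $\sigma=|\mu|\varepsilon^2$ there.

By the lower level LICQ, there is a $C^1$ mapping $U$ near $(\bar x,\bar y)$ such that $\mathcal L(x,y,u)=0$ and $u_\eta=0$ imply $u_{\mu\cup\nu}=U(x,y)$. Fix $i\in\mu$, and let $D$ be the zero set of the Lipschitz function $\min\{U_i,-g_i\}$ in a small closed ball around $(\bar x,\bar y)$.

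The set $D$ contains the $(x,y)$-components of all nearby feasible points of (1.2). Since $\min\{U_i,-g_i\}$ equals $\varepsilon$ at $(x_\varepsilon,y_\varepsilon)$, we have $\operatorname{dist}((x_\varepsilon,y_\varepsilon),D)\ge\varepsilon/C$. For each $r\in(1,2)$, Lemma 2.2 now provides an objective $F(x,y)$ in $\mathcal H^r$ that vanishes on $D$ and violates $\sigma$-partial calmness. So the threshold is at least $2$.

It remains to exhibit all values. Theorem 1.2 gives every real threshold $s\ge2$. The value $1$ occurs in the same problems at feasible points with $\xi>0$. For the value $\infty$, combine the lower level problem (1.6) with the data of Example 3.1. Proposition 4.1 applies, the origin is a local solution, and partial calmness fails for a quadratic objective. □

The last instance also separates the two routes to S-stationarity in [1, Section 4.2]. The Guignard CQ and assumption 2 of [1, Theorem 4.7] hold at all its feasible points and all data are quadratic, yet $\sigma$-partial calmness fails.

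The high degree of $G$ in Theorem 1.2 can be traded for a few additional variables.

**Corollary 4.2.** *For every integer $s\ge2$, assertions 2 and 3 of Theorem 1.2 hold with the lower level problem (1.6) and a set $X\subset\mathbb R^n$, $n=O(\log s)$, defined by equations of degree at most two and two linear inequalities. In particular, finite thresholds can grow exponentially with $n$ for quadratic constraints.*

**Proof.** For integer $s$, we may take $q$ to be the least even integer greater than $s$. By repeated squaring, $h$ can then be evaluated with $O(\log s)$ additions, subtractions and multiplications. Introduce one new variable and one equation for each operation. The inequalities $\pm h\le t$ become linear, and the new upper level set is the graph of a polynomial mapping $\Pi$ over the old one.

An objective $F'\in\mathcal H^s$ on the new space induces the objective $F'(x,\Pi(x),y)\in\mathcal H^s$ on the old one. Local solutions and partial calmness correspond under the homeomorphism $x\mapsto(x,\Pi(x))$, which gives assertion 2. For assertion 3, regard $F_s$ as independent of the new variables. □

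## 5. The primal KKT reformulation

Besides $\rho$-partial calmness, [1, Theorem 5.4] makes three assumptions: the MFCQ for $G\le0$, the MFCQ for the lower level constraints, and the calmness of

$$M(\vartheta):=\{(x,y,u)\mid (g(x,y),u)+\vartheta\in\operatorname{gph}N_{\mathbb R^p_-}\}$$

at all lower level multipliers, where $p$ is the number of lower level constraints. These assumptions do not prevent arbitrarily high thresholds.

**Theorem 5.1.** *Let $s\ge2$ be real, let $h$ be given by (3.4), and put*

$$G(x):=(h-t,\ -h-t,\ -\xi),\qquad f(x,y):=\tfrac12\xi y^2,\qquad g(x,y):=-1.$$

*Then the following hold.*

1. *The three assumptions above are satisfied at every feasible point.*
2. *For every $F\in\mathcal H^s$, problem (1.3) is $\rho$-partially calm at every local solution.*
3. *For $F=F_s\in\bigcap_{r<s}\mathcal H^r$, the origin is the unique global solution, and $\rho$-partial calmness fails there.*

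**Proof.** The function $f(x,\cdot)$ is convex for $x\in X$, since $\xi\ge0$. At a given point, a direction with $\xi$-component $1$, $w$-component $0$ and a sufficiently large $t$-component strictly decreases all components of $G$. This is the MFCQ for $G\le0$. The lower level constraint is never active. For small $\vartheta$, we have $M(\vartheta)=\{(x,y,u)\mid u=-\vartheta_2\}$, so $M$ is calm. This proves assertion 1.

Since $Q\equiv\{0\}$, we have $\rho(x,y)=|\xi y|$. The set $X\times\mathbb R$ is the union of the set $\Omega$ from (3.2) and its image under $y\mapsto-y$. Let $(\bar x,\bar y)$ be a local solution. Apply Theorem 3.2 to $F(x,y)$ if $\bar y\ge0$, and to $F(x,-y)$ if $\bar y\le0$. When $\bar y=0$, use the larger of the two penalty parameters. This gives assertion 2.

The feasible points are those with $x\in X$ and $\xi y=0$. The positivity statement in Theorem 3.2 holds for either sign of $y$, so the origin is the unique global minimizer of $F_s$. Since $\rho(z^k)=\xi_ky_k$, assertion 3 follows. □

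Two questions remain open for polynomial constraints. We do not know whether every finite threshold is rational, or whether partial calmness for all $C^\infty$ objectives forces the threshold to be finite.
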